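\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Priors for Removing All the Bias of the Posterior Mean\\ in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared Jeffreys prior removes the bias of order $n^{-1}$ from the posterior mean of a canonical parameter. We determine when some prior removes the whole bias for the precision matrix of a Gaussian graphical model. For a connected graph with $p$ vertices, such a prior exists if and only if the graph is decomposable and $n>2p$. It is unique and explicit, and its ratio to the squared Jeffreys prior tends to a constant uniformly. The two priors coincide exactly when the graph has no induced path on four vertices.
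\end{abstract}
{\it Keywords}: Decomposable graphs, Jeffreys prior, Posterior means, Quaternion Wishart distribution, Unbiasedness

\section{Introduction}
One way to choose a noninformative prior is to require that the resulting estimator have a small frequentist bias. \cite{Fi93} did this for the posterior mode. For the posterior mean, the condition that removes the bias of order $n^{-1}$ goes back to \cite{Ha65}, and it has been developed by \cite{MY24}, \cite{SMK24} and \cite{Ya26}. \cite{MY24} call its solution the bias reduction prior $\pi_{BR}$. For the canonical parameter of an exponential family, they identify $\pi_{BR}$ as the squared Jeffreys prior.

In normal models this asymptotic prescription often does more than it was designed to do. The posterior mean is exactly unbiased for the normal mean and variance \citep[Section 5.1]{MY24} and in linear regression \citep[Example 1]{SMK24}. The same is true for an unrestricted precision matrix. Such exactness is a feature of improper priors, and it was discussed in general terms by \cite{BM88} and \cite{CV93}. All three examples have a transitive transformation group. One may therefore ask whether exactness survives in normal models that lose this symmetry.

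Gaussian graphical models are the natural test, since the precision matrix remains the canonical parameter. For decomposable graphs, \cite{Ro00} and \cite{LM07} constructed conjugate priors, and \cite{RMC08} obtained a reference prior and closed forms for posterior means. \cite{WEH10} found the minimum variance unbiased estimator. To our knowledge, it has not been asked whether this estimator is a posterior mean, or whether an unbiased posterior mean exists on other graphs.

We answer these questions for every graph and every sample size, allowing arbitrary priors that may depend on $n$. For a connected graph with $p$ vertices, no prior works when $n\leq 2p$. When $n>2p$ there are three cases. On homogeneous graphs, $\pi_{BR}$ works. On the other decomposable graphs, $\pi_{BR}$ fails but a bounded correction of it works. On non-decomposable graphs, no prior works.

Section \ref{sec2} states the classification and constructs the prior, and Section \ref{sec3} draws some consequences. Sections \ref{sec4} and \ref{sec5} treat classes of graphs and individual graphs. Section \ref{sec6} closes the paper. The proofs are in the Appendices.

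\section{Main results}\label{sec2}
Let $G$ be an undirected graph on $\{1,\ldots,p\}$. Let $Z_G$ be the space of real symmetric matrices whose $(i,j)$-element vanishes whenever $i\neq j$ are not adjacent. We write $\ip{K}{X}=\tr(KX)$ and denote by $X^G$ the orthogonal projection of $X$ on $Z_G$. Put
\[
P_G=\{K\in Z_G: K\succ0\},\qquad Q_G=\{X^G: X\succ0\}.
\]
The symbol $|\cdot|$ is the determinant, $X_{AB}$ is a submatrix, $X_A=X_{AA}$, and $|X_\emptyset|=1$.

The rows of the $n\times p$ matrix $Y$ are i.i.d.\ $N_p(0,\Sigma)$, where $K=\Sigma^{-1}\in P_G$. The likelihood is proportional to
\[
|K|^{n/2}e^{-\ip{K}{x}},\qquad x=x(Y)=\tfrac12(Y^\top Y)^G.
\]
Prior densities are taken with respect to Lebesgue measure $dK$ on $Z_G$. The Fisher information is proportional to the Jacobian matrix of $K\mapsto\Sigma^G$, so that $\pi_{BR}(K)\,dK\propto d\Sigma^G$.

\begin{definition}
A nonzero $\sigma$-finite measure on $P_G$ is an exactly unbiased prior for sample size $n$ if, almost surely, the posterior is proper and has a finite mean $\hat K$, and $E_K\{\hat K\}=K$ for every $K\in P_G$.
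\end{definition}

A graph is \emph{decomposable} if it has no induced cycle of length four or more. It is \emph{homogeneous} if, in addition, it has no induced path on four vertices. Let $p_*$ be the number of vertices in the largest connected component of $G$.

\begin{theorem}\label{th1}
An exactly unbiased prior exists if and only if $G$ is decomposable and $n>2p_*$. It is then unique up to a constant factor, and it is the product of the exactly unbiased priors of the connected components.
\end{theorem}

The construction rests on a formula for derivatives of $|K|^s$. Let $\partial$ be the symmetric matrix of operators $\partial_{aa}=\partial/\partial K_{aa}$ and $\partial_{ab}=\frac12\partial/\partial K_{ab}$ $(a\neq b)$. These act on functions of an \emph{unrestricted} symmetric matrix. For nonempty subsets $B_1,\ldots,B_m$ of $\{1,\ldots,p\}$, define $g$ and $\gamma_s$ by
\begin{align}
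g(X)=\prod_j|X_{B_j}|,\qquad g(\partial)|K|^s=|K|^s\gamma_s(\Sigma). \label{gdef}
\end{align}
Then $\gamma_s(\Sigma)$ is a polynomial in $s$ and $\Sigma$. Its leading term in $s$ is $s^rg(\Sigma)$, where $r=\sum_j\#B_j$.

Let $\Omega=I_m\otimes\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. The quaternion Hermitian matrices of order $m$ are represented by the space $\mathcal H$ of complex Hermitian $2m\times2m$ matrices $T$ for which $T\Omega$ is skew-symmetric. We write $T_{jk}$ for the $2\times2$ blocks of $T$. For $s>m-1$, let $E_s$ denote expectation under the quaternion Wishart distribution, whose density on $\{T\in\mathcal H:T\succ0\}$ is proportional to $|T|^{s-m+1/2}e^{-\tr T}$. It satisfies
\begin{align}
E_s\{e^{-\tr(TZ)}\}=|I+Z|^{-s},\qquad E_s\{|T|^{1/2}\}=s(s-1)\cdots(s-m+1), \label{qW}
\end{align}
for small $Z\in\mathcal H$ \citep[Section VII.1]{FK94}.

\begin{proposition}\label{pr1}
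For positive semidefinite $\Sigma$ and $T\in\mathcal H$, put
\[
D(T,\Sigma)=\bigl|(\Sigma_{B_jB_k}\otimes T_{jk})_{j,k}\bigr|^{1/2}.
\]
Then $D$ is a polynomial, and $\gamma_s(\Sigma)=E_s\{D(T,\Sigma)\}$ for $s>m-1$. In particular, $\gamma_s(\Sigma)>0$ when $s>m-1$ and $\Sigma\succ0$.
\end{proposition}

For $m=1$ this is the symmetric Cayley identity. Our proof uses anticommuting variables, as do the proofs of such identities by \cite{CSS13}. The formula is an instance of the duality between real and quaternion Wishart moments \citep{BP09}. For two disjoint minors, the corresponding real Wishart moment was computed by \cite{GOR24}.

Now let $G$ be connected and decomposable. Number the vertices so that each set $A_i=\{l<i:l\text{ is adjacent to }i\}$ is complete. Such a \emph{perfect numbering} exists \citep[Chapter 2]{La96}. Put
\[
k_i=\#A_i,\qquad C_i=A_i\cup\{i\},\qquad X_{i\cdot}=|X_{C_i}|/|X_{A_i}|.
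\]
Deleting the last vertex preserves connectedness, so $k_i\geq1$ for $i\geq2$. We attach to each vertex a list $\ell_i$ of length $k_i$. The list $\ell_1$ is empty. For $i\geq2$, put $\tau=\max A_i$, and let $\ell_i$ consist of the first $k_i-1$ entries of $\ell_\tau$ followed by $i$. This is possible because $A_i\subset C_\tau$. From now on, $g$ and $\gamma_s$ refer to the $m=p-1$ sets
\begin{align}
B_j=A_j\cup\{i:j\in\ell_i\}\qquad(j=2,\ldots,p). \label{Bdef}
\end{align}
These sets need not be complete. When $p=1$, we put $g=\gamma_s=1$.

\begin{theorem}\label{th2}
Let $G$ be connected and decomposable, let $n>2p$, and put $s=n/2-2$. The squared Jeffreys prior can be written as $\pi_{BR}(K)=|\Sigma|^2g(\Sigma)$, and
\[
\pi_n(K)=s^{-r}|\Sigma|^2\gamma_s(\Sigma)=s^{-r}|K|^{-n/2}\,g(\partial)|K|^{n/2-2}
\]
is an exactly unbiased prior. The ratio $\pi_n/\pi_{BR}$ is bounded away from zero and infinity on $P_G$, and
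\[
\sup_{K\in P_G}\left|\frac{\pi_n(K)}{\pi_{BR}(K)}-1\right|=O(n^{-1}).
\]
\end{theorem}

The inequality $n>2p$ is the same as $s>m-1$. It is therefore exactly the condition for the quaternion Wishart density to exist.

\begin{theorem}\label{th3}
For any graph $G$, the prior $\pi_{BR}$ is exactly unbiased if and only if $G$ is homogeneous and $n>2p_*$.
\end{theorem}

\begin{corollary}\label{co1}
A single prior can be exactly unbiased for infinitely many sample sizes if and only if $G$ is homogeneous.
\end{corollary}

\section{Implications}\label{sec3}
\subsection{The unbiased estimator as a posterior mean}
Put $W=Y^\top Y$, and let $[\,\cdot\,]^0$ denote padding with zeros to a $p\times p$ matrix. The posterior mean under $\pi_n$ is
\begin{align}
\hat K=\sum_{i=1}^p\left\{(n-k_i-2)[W_{C_i}^{-1}]^0-(n-k_i-1)[W_{A_i}^{-1}]^0\right\}. \label{mvue}
\end{align}
This is the estimator of \cite{WEH10}. It is unbiased as soon as $n$ exceeds the largest clique size by two. By Theorem \ref{th1}, it is a posterior mean only when $n>2p_*$, however sparse the components are. For a chain of 100 variables, \eqref{mvue} is unbiased from $n=4$, but it is a posterior mean only from $n=201$.

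\subsection{Role of the parametrization}
The obstructions concern the canonical parameter. Under the uniform prior for $K$, and with $n\geq p$, the posterior mean of $\Sigma^G$ is $W^G/n$ by the formula of \cite{DY79}. Thus the expectation parameter has an unbiased posterior mean on every graph.

\section{Examples of general families}\label{sec4}
\subsection{Homogeneous graphs}
Number a connected homogeneous graph in order of nonincreasing degree. Appendix \ref{apE} shows that $\pi_{BR}(K)=\prod_i\Sigma_{i\cdot}^{\deg(i)+2}$. This prior is exactly unbiased for all $n>2p$. For the complete graph it is $|K|^{-p-1}$, and \eqref{mvue} becomes $(n-p-1)W^{-1}$.

\subsection{Trees}
For a tree, the sets $B_j$ are the edges. Suppose that $p\geq3$, and let $i_1,\ldots,i_{p-2}$ be a list in which each vertex $i$ occurs $\deg(i)-1$ times. Write $\rho_{ij}$ for the correlations of $\Sigma$, and $\operatorname{cyc}(\sigma)$ for the number of cycles of a permutation $\sigma$ of $\{1,\ldots,p-2\}$. Appendix \ref{apE} shows that, for $n>2p$,
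\begin{align}
\frac{\pi_n(K)}{\pi_{BR}(K)}\propto\sum_\sigma\left(\frac{-2}{n-6}\right)^{p-2-\operatorname{cyc}(\sigma)}\prod_{k=1}^{p-2}\rho_{i_ki_{\sigma(k)}}. \label{tree}
\end{align}

\section{Examples of specific families}\label{sec5}
\subsection{The chain on four vertices}
For the path with edges $12$, $23$ and $34$, Equation \eqref{tree} gives
\[
\pi_n(K)\propto|\Sigma|^3\,\Sigma_{22}\Sigma_{33}\left(1-\frac{2\rho_{23}^2}{n-6}\right)\qquad(n\geq9).
\]
This is not a product of powers of clique and separator determinants, so it lies outside the conjugate family of \cite{LM07}. At $n=8$ the formula still defines a positive density, but by Theorem \ref{th1} it is not exactly unbiased.

\subsection{The cycle on four vertices}
Add the edge $14$. Let $x_0\in Q_G$ have diagonal $(1,2,1,2)$ and the value $1$ on each edge. The proof of Lemma \ref{le4} shows that, for every $n\geq2$, the sufficient statistic fails to have an infinitely differentiable density near $x_0$. An unbiased posterior mean would force this density to be analytic. Hence $\pi_{BR}$ has no exact correction at any sample size.

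\section{Concluding Remarks}\label{sec6}
We have found all graphs and sample sizes for which the posterior mean of the precision matrix can be unbiased. The squared Jeffreys prior is exact on homogeneous graphs, and on all decomposable graphs it is the uniform limit of the exact priors.

Two questions remain. First, Lemma \ref{le3} does not use the graph structure, so it is a starting point for general linear restrictions on $K$. We have not classified those models. Second, we make no claim about admissibility, which does not follow from a representation by an improper prior.

\appendix

\section{The quaternion Wishart formula}\label{apA}
{\sc Proof of Proposition \ref{pr1}.}
By continuity we may take $\Sigma=K^{-1}\succ0$. Introduce anticommuting generators $\eta_{aj},\zeta_{aj}$ for $a\in B_j$, and set $\eta_{aj}=\zeta_{aj}=0$ for $a\notin B_j$. Let $[\,\cdot\,]_{\rm top}$ be the coefficient of $\prod_j\prod_{a\in B_j}\eta_{aj}\zeta_{aj}$. Let $\Xi$ be the $p\times2m$ matrix with columns $\eta_{\cdot1},\zeta_{\cdot1},\ldots,\eta_{\cdot m},\zeta_{\cdot m}$, and put
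\[
N=\tfrac12\Xi\Omega\Xi^\top,\qquad Z=\tfrac12\Omega\Xi^\top\Sigma\Xi.
\]
The entries of these matrices commute and are nilpotent. The matrix $N$ is symmetric, and $\tr(NX)=\sum_{j,a,b}X_{ab}\eta_{aj}\zeta_{bj}$ for symmetric $X$. Hence $[e^{\tr(NX)}]_{\rm top}=g(X)$. Taylor's formula then gives
\[
g(\partial)|K|^s=[\,|K+N|^s\,]_{\rm top}=|K|^s\,[\,|I+\Sigma N|^s\,]_{\rm top}.
\]
Moving a matrix of generators around a trace changes the sign, so $\tr(\Sigma N)^k=-\tr Z^k$ for $k\geq1$. The series for the logarithm yields $|I+\Sigma N|^s=|I+Z|^{-s}$.

The first identity in \eqref{qW} is an identity of power series on the complexification of $\mathcal H$, which is $\{\Omega M:M^\top=-M\}$. Since $\Xi^\top\Sigma\Xi$ is skew-symmetric, we may substitute our $Z$. Thus
\[
\gamma_s(\Sigma)=E_s\bigl\{[e^{-\tr(TZ)}]_{\rm top}\bigr\},\qquad
-\tr(TZ)=\frac12\sum_{a,b,u,v}\Sigma_{ab}(T\Omega)_{uv}\,\Xi_{au}\Xi_{bv}.
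\]
The top coefficient is the Pfaffian of $(\Sigma_{B_jB_k}\otimes(T\Omega)_{jk})_{j,k}$. Its square is $D(T,\Sigma)^2$, because $\Omega$ is block diagonal with blocks of determinant one.

For $T\succ0$, the number $D^2$ is a principal minor of $\Sigma\otimes T\succ0$. The Pfaffian therefore has constant sign on this convex cone. At $T=I$ it equals $[e^{\tr(\Sigma N)}]_{\rm top}=g(\Sigma)>0$. Hence the Pfaffian equals $D$. \hfill$\square$

\medskip
We record two consequences. Comparing $T$ with multiples of $I$ gives
\begin{align}
0<E_s\{\lambda_{\min}(T)^r\}\leq\frac{\gamma_s(\Sigma)}{g(\Sigma)}\leq E_s\{\lambda_{\max}(T)^r\}<\infty\qquad(s>m-1). \label{bd1}
\end{align}
Interpolation at $r+1$ such values of $s$ shows that
\begin{align}
\frac{\gamma_s(\Sigma)}{g(\Sigma)}=s^r+\sum_{k<r}q_k(\Sigma)s^k,\qquad\sup_{\Sigma\succ0}|q_k(\Sigma)|<\infty. \label{bd2}
\end{align}

\section{The construction of the prior}\label{apB}
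In this appendix $G$ is connected and perfectly numbered. A prime indicates deletion of vertex $p$. Here and below, $c$ denotes a positive constant that may change from line to line.

Successive Schur complements give a bijective parametrization of $P_G$,
\begin{align}
K=\sum_i\lambda_i(e_i-\beta_i)(e_i-\beta_i)^\top=\sum_i\left\{[\Sigma_{C_i}^{-1}]^0-[\Sigma_{A_i}^{-1}]^0\right\}. \label{chol}
\end{align}
Here $e_i$ is the $i$th unit vector, $\lambda_i=1/\Sigma_{i\cdot}>0$, and $\beta_i=\Sigma_{A_i}^{-1}\Sigma_{A_i\{i\}}\in\R^{A_i}$. We have $|K|=\prod_i\lambda_i$. The Jacobian matrices are block triangular, and they give
\begin{align}
dK\propto\prod_i\lambda_i^{k_i}\,d\lambda_i\,d\beta_i,\qquad d\Sigma^G\propto\prod_i|\Sigma_{A_i}|\lambda_i^{-2}\,d\lambda_i\,d\beta_i. \label{jac}
\end{align}
For $x\in Q_G$ and $t+1>k_i/2$, a Gaussian integral followed by a gamma integral gives
\begin{align}
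\int\lambda_i^te^{-\lambda_i(e_i-\beta_i)^\top x(e_i-\beta_i)}\,d\beta_i\,d\lambda_i=c\,|x_{A_i}|^{-1/2}x_{i\cdot}^{-(t+1-k_i/2)}. \label{gg}
\end{align}

\begin{lemma}\label{le1}
{\rm(i)} The sets $B_j$ $(j\in\ell_i)$ contain $C_i$ and are nested.
{\rm(ii)} Vertex $i$ lies in exactly $\deg(i)$ of the sets $B_j$.
{\rm(iii)} For $K\in P_G$ we have $g(\Sigma)=\prod_i|\Sigma_{A_i}|\Sigma_{i\cdot}^{k_i}$ and $\pi_{BR}(K)\propto|\Sigma|^2g(\Sigma)$.
\end{lemma}
{\sc Proof.}
(i) We use induction on $i$. The inclusion $C_i\subset B_i$ is clear. If $j\in\ell_i$ and $j\neq i$, then $j\in\ell_\tau$ for $\tau=\max A_i$. Hence $A_i\subset C_\tau\subset B_j$, and $i\in B_j$ by definition.

By construction, a list containing $l$ begins with $\ell_l$. Suppose that $j$ precedes $l$ in $\ell_i$. Then $j\in\ell_l$, so $A_l\subset B_j$. Moreover, every list containing $l$ contains $j$. Thus $B_l\subset B_j$.

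(ii) The indices $j$ with $i\in B_j$ are the $k_i$ entries of $\ell_i$, which are at most $i$, and the later neighbours of $i$.

(iii) The sets attached to $G'$ are $B_j\setminus\{p\}$ $(j<p)$. Therefore
\begin{align}
g(X)=g'(X')\,|X_{A_p}|\prod_{j\in\ell_p}\frac{|X_{B_j}|}{|X_{B_j\setminus\{p\}}|}. \label{rec}
\end{align}
For $X=\Sigma$, each ratio is a conditional variance of variable $p$ given a set containing all its neighbours. It therefore equals $\Sigma_{p\cdot}$. Since $(\Sigma')^{-1}\in P_{G'}$, induction gives the formula for $g$. The formula for $\pi_{BR}$ follows from \eqref{jac}. \hfill$\square$

\medskip
Define
\[
F_s(K)=|K|^s\gamma_s(\Sigma),\qquad f_s(x)=\prod_ix_{i\cdot}^{-\alpha_i}|x_{A_i}|^{1/2},\qquad\alpha_i=s+1-\frac{k_i}{2}.
\]

\begin{lemma}\label{le2}
For $s>p-2$ there is a constant $c(s)\in(0,\infty)$ such that
\begin{align}
\int_{P_G}e^{-\ip{K}{x}}F_s(K)\,dK=c(s)f_s(x)\qquad(x\in Q_G). \label{LT}
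\end{align}
\end{lemma}
{\sc Proof.}
\emph{Convergence.} We show that $\mu(dK)=|K|^sg(\Sigma)\,dK$ has a finite Laplace transform on $Q_G$. This measure is homogeneous under dilations, so it suffices to show that $\mu\{K\preceq I\}<\infty$. By Lemma \ref{le1}, $\mu(dK)=c\,|\Sigma|^{-s-2}d\Sigma^G$.

Let $V\in Z_G^\perp$ have operator norm at most $1/2$. The map $(\Sigma^G,V)\mapsto X=\Sigma+V$ is injective and preserves volume. When $\Sigma\succeq I$, we have $\Sigma/2\preceq X\preceq2\Sigma$. Hence
\[
\mu\{K\preceq I\}\leq c\int_{X\succeq I/2}|X|^{-s-2}dX=c\int_{0\prec U\preceq2I}|U|^{s+1-p}dU<\infty,
\]
where both integrals are over unrestricted symmetric matrices. By \eqref{bd2}, the left side of \eqref{LT} is holomorphic in $\operatorname{Re}s>p-2$. It is positive for real $s>p-2$ by Proposition \ref{pr1}. It remains to show that its ratio to $f_s(x)$ is free of $x$, and by analytic continuation we may assume that $s$ is real and large.

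\emph{Fourier inversion.} Extend $|K|^s$ by zero outside the full positive definite cone. For large $s$ this function is $r$ times continuously differentiable. By the Wishart integral and integration by parts, the Laplace transform of $F_s$ over all symmetric matrices is a constant multiple of
\[
\Phi_G(X)=g(X)|X|^{-s-(p+1)/2}\qquad(\operatorname{Re}X\succ0).
\]
Powers are defined by continuation from real $X$. For real symmetric $V$, the modulus of $|X+\ii V|$ is at least $c(1+\|V\|)$, locally uniformly in $X$. Thus all the integrals below converge absolutely for large $s$. Fourier inversion on $Z_G^\perp$ gives
\begin{align}
\int_{P_G}e^{-\ip{K}{X}}F_s(K)\,dK=c\int_{Z_G^\perp}\Phi_G(X+\ii V)\,dV. \label{inv}
\end{align}

\emph{Removal of one vertex.} Write $A=A_p$. Let $R$ be the set of the $d=p-1-k_p$ vertices $l<p$ not adjacent to $p$. We claim that integration over $V$ supported on the entries $(l,p)$ and $(p,l)$, $l\in R$, gives
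\begin{align}
\int_{\R^R}\Phi_G(X+\ii V)\,dV=c\,X_{p\cdot}^{-\alpha_p}|X_A|^{1/2}\,\Phi_{G'}(X'). \label{step}
\end{align}
Both sides are holomorphic in $X$, so we may take $X$ real. The left side is invariant under imaginary translations of $X_{R\{p\}}$, and is therefore free of $X_{R\{p\}}$. We may thus assume that $X_{R\{p\}}=X_{RA}X_A^{-1}X_{A\{p\}}$, which keeps $X$ positive definite.

By Lemma \ref{le1}(i), we can order $R$ so that the sets $R_j=B_j\cap R$ $(j\in\ell_p)$ are initial segments. In this order write $X_R-X_{RA}X_A^{-1}X_{AR}=\Gamma\Gamma^\top$, with $\Gamma$ lower triangular. Substitute $V_{R\{p\}}=X_{p\cdot}^{1/2}\Gamma u$. The Jacobian is $X_{p\cdot}^{d/2}|X'|^{1/2}|X_A|^{-1/2}$. At $X+\ii V$, the $j$th ratio in \eqref{rec} is $X_{p\cdot}(1+\|u_{R_j}\|^2)$, and the full determinant is $|X'|X_{p\cdot}(1+\|u\|^2)$. The left side of \eqref{step} therefore equals
\[
\Phi_{G'}(X')|X_A|^{1/2}X_{p\cdot}^{\,k_p-s-(p+1)/2+d/2}\int_{\R^R}\frac{\prod_{j\in\ell_p}(1+\|u_{R_j}\|^2)}{(1+\|u\|^2)^{s+(p+1)/2}}\,du.
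\]
The exponent of $X_{p\cdot}$ is $-\alpha_p$, and the integral is free of $X$. This proves \eqref{step}.

Since $C_p$ is complete, $X_{p\cdot}$ and $|X_A|$ do not involve the remaining variables of integration in \eqref{inv}. Induction on $p$ shows that \eqref{inv} equals $c\,f_s(X^G)$. \hfill$\square$

\medskip
{\sc Proof of Theorem \ref{th2}.}
The formula for $\pi_{BR}$ is Lemma \ref{le1}(iii). The assertions on the ratio follow from \eqref{bd1} and \eqref{bd2}. Since $n\geq p$, we have $x\in Q_G$ almost surely. By Lemma \ref{le2} the posterior is proper, and its mean is $-\nabla\log f_s(x)$, which is \eqref{mvue}. Unbiasedness follows from \eqref{chol} and the inverse Wishart mean $E_K\{W_A^{-1}\}=\Sigma_A^{-1}/(n-\#A-1)$. \hfill$\square$

\section{The necessity of decomposability}\label{apC}
Let $G$ be arbitrary, and let $H$ be the image of Lebesgue measure on $\R^{n\times p}$ under $Y\mapsto x(Y)$. We shall use the following condition.
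\begin{description}
\item[(L)] There is a nonzero measure $\nu$ on $P_G$ such that $L(x)=\int e^{-\ip{K}{x}}\nu(dK)$ is finite on $Q_G$, and $H(dx)=dx/L(x)$ on $Q_G$.
\end{description}

\begin{lemma}\label{le3}
If $\Pi$ is exactly unbiased, then {\rm(L)} holds with $\nu(dK)=c\,|K|^{n/2}\Pi(dK)$.
\end{lemma}
{\sc Proof.}
Put $\nu=|K|^{n/2}\Pi$. The function $X\mapsto L(X^G)$ is nonincreasing in the positive semidefinite order. It is finite at $Y^\top Y/2$ for almost all $Y$, including arbitrarily small $Y$. Hence $L$ is finite and smooth on $Q_G$, and $\hat K=-\nabla\log L$ there.

Unbiasedness means that
\[
\int\hat K(x)e^{-\ip{K}{x}}H(dx)=K\int e^{-\ip{K}{x}}H(dx)\qquad(K\in P_G).
\]
The right side is the Laplace transform of the distributional gradient $\nabla H$. Therefore $\nabla H=\hat KH$ on $Z_G$. On the convex open set $Q_G$ this gives $\nabla(LH)=0$, so $LH$ is a constant multiple of Lebesgue measure.

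It remains to show that the constant is not zero. Since $\nabla H$ is a locally finite measure, translations of $H$ are locally Lipschitz in total variation. Thus $H$ is locally the total variation limit of its mollifications, and it is absolutely continuous. It is carried by the closure of $Q_G$, whose boundary is Lebesgue null. Hence $H(Q_G)>0$. \hfill$\square$

\medskip
The second half of the next proof follows the localization idea of \cite{ABG70}.

\begin{lemma}\label{le4}
If $G$ is connected and {\rm(L)} holds, then $n\geq p+1$ and $G$ is decomposable.
\end{lemma}
{\sc Proof.}
\emph{The bound on $n$.} For $t\geq1$, let $U_t$ be the set of points $(I+B+zz^\top)^G$. Here $B\in Z_G$ has zero diagonal and norm at most $1/2$, and $\sqrt t\leq z_i\leq\sqrt{2t}$. Using $z_i^2$ and $B$ as coordinates, we see that $U_t$ has volume $c\,t^p$. On $U_t$ we have $L\leq L(I/2)$, so $H(U_t)\geq c\,t^p$.

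Suppose that $x(Y)\in U_t$. The columns $y_i$ of $Y$ have length $O(\sqrt t)$. For adjacent $i$ and $j$, put $w=e_i-(z_i/z_j)e_j$. Then $w^\top z=0$, and
\[
\|y_i-(z_i/z_j)y_j\|^2=2w^\top(I+B)w\leq9.
\]
Thus $y_i$ is within distance $3$ of the line spanned by $y_j$. Integration along a spanning tree gives $H(U_t)=O(t^{n/2+(p-1)/2})$. Letting $t\to\infty$, we obtain $n\geq p+1$.

\emph{A point produced by a cycle.} Suppose that $1,\ldots,q$ form an induced cycle, with $q\geq4$ and indices taken cyclically. Let $u=(1,\ldots,1)^\top$ and $a=(3,2,3,4,\ldots,q)^\top$ on the cycle, and extend both vectors by zero. Define
\[
\xi=\sum_{i=1}^q\frac{(e_{i+1}-e_i)(e_{i+1}-e_i)^\top}{a_{i+1}-a_i}\in Z_G.
\]
Let $Y_0$ have rows $u^\top$, $a^\top$, $e_{q+1}^\top,\ldots,e_p^\top$, and zero rows otherwise. This is possible since $n\geq p+1$. Then $Y_0\xi=0$.

Conversely, let $K\in Z_G$ satisfy $Y_0K=0$. Then $K$ is supported on the cycle. The $i$th row of $K(a-a_iu)=0$ shows that $K_{i,i+1}(a_{i+1}-a_i)$ does not depend on $i$. Together with $Ku=0$, this makes $K$ a multiple of $\xi$. Since $\xi_{22}=0$ and $\xi_{12}\neq0$, no nonzero multiple of $\xi$ is positive semidefinite. Hence $\ip{K}{x(Y_0)}>0$ for every nonzero positive semidefinite $K\in Z_G$. By the separation theorem, $x(Y_0)\in Q_G$.

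\emph{The density is not smooth there.} Take $0\leq\varphi\in C_c^\infty(Q_G)$ with $\varphi(x(Y_0))>0$, and consider
\[
I(t)=\int\varphi(x)e^{\ii t\ip{\xi}{x}}H(dx)=\int\varphi(x(Y))e^{\ii t\tr(Y\xi Y^\top)/2}\,dY.
\]
By (L), $H$ has a smooth density on $Q_G$. The first expression therefore decreases faster than every power of $t$.

In the second expression the amplitude has compact support, because $2\tr x(Y)=\tr(Y^\top Y)$. Integrate first along the subspace $\{Y:Y\xi=0\}$. The phase is a nondegenerate quadratic form in the remaining $d=n\operatorname{rank}\xi$ variables. The stationary phase formula \citep[Section 7.7]{Ho83} gives
\[
\lim_{t\to\infty}t^{d/2}|I(t)|=c\int_{Y\xi=0}\varphi(x(Y))\,dY>0.
\]
This is a contradiction. \hfill$\square$

\section{The necessity of the bound on the sample size}\label{apD}
Let $G$ be connected and perfectly numbered, and let $n\geq p$. Given linearly independent columns $y_1,\ldots,y_{i-1}$, split $y_i$ into its projection on the span of the $y_l$ $(l\in A_i)$ and a residual. This shows that $(x_{A_i\{i\}},x_{ii})$ has density $c\,|x_{A_i}|^{-1/2}x_{i\cdot}^{(n-k_i)/2-1}$. Consequently,
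\begin{align}
H(dx)=c\,dx/f_{s_0}(x)\quad\text{on }Q_G,\qquad s_0=n/2-2. \label{Hf}
\end{align}

\begin{lemma}\label{le5}
If $n\leq2p$, then $f_{s_0}$ is not the Laplace transform of a measure on the open cone $P_G$.
\end{lemma}
{\sc Proof.}
Suppose that $\nu$ is such a measure. It is nonzero, and it is finite on bounded sets. For a matrix $M$ with $M^\top P_GM=P_G$, the image of $\nu$ under $K\mapsto M^\top KM$ has Laplace transform $X^G\mapsto f_{s_0}((MXM^\top)^G)$. If this is a constant multiple of $f_{s_0}$, then the image is the same multiple of $\nu$.

\emph{Step 1: reduction to $n\in\{2p-1,2p\}$.} Every $K\in P_G$ is uniquely of the form $K_1+ww^\top$, with $K_1\in P_{G'}$, $w\in\R^{C_p}$ and $w_p>0$. Consider the matrices $M$ that replace the last coordinate $z_p$ of $z\in\R^p$ by $az_p+b^\top z_{A_p}$, where $a>0$. They fix $K_1$, act simply transitively on $w$, and multiply $f_{s_0}$ by $a^{-2\alpha_p}$. Hence $w_p^{-2\alpha_p}\nu$ is invariant. By the uniqueness of Haar measure,
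\[
\nu=\mu(dK_1)\otimes w_p^{2\alpha_p-1}dw
\]
for a measure $\mu$ on $P_{G'}$. The integral over $w$ in the Laplace transform is finite, and it equals $c\,x_{p\cdot}^{-\alpha_p}|x_{A_p}|^{-1/2}$. Thus $\mu$ has Laplace transform $c\,|x_{A_p}|f'_{s_0}(x')$, where $f'_{s_0}$ is the function attached to $G'$.

Now $|x_{A_p}|^{-1}$ is proportional to the Laplace transform of the image of Lebesgue measure under $(z,\tilde z)\mapsto zz^\top+\tilde z\tilde z^\top$, with $z,\tilde z\in\R^{A_p}$. The convolution of this measure with $\mu$ is carried by $P_{G'}$ and has Laplace transform $c\,f'_{s_0}$. The assumption therefore passes from $G$ to $G'$. Repeating this, we may suppose that $p=\lceil n/2\rceil$. With $m=p-1$, we then have $s_0=m-1$ or $s_0=m-3/2$.

\emph{Step 2: some vertex is adjacent to all the others.} Moving this vertex to the first place keeps the numbering perfect. By \eqref{Hf}, it changes $f_{s_0}$ at most by a constant factor. Parametrize $P_G$ by
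\[
z^\top Kz=\lambda z_1^2+(z_{-1}-\beta z_1)^\top K_{-1}(z_{-1}-\beta z_1),\qquad\lambda>0,\quad\beta\in\R^{p-1},
\]
where the subscript $-1$ deletes the first coordinate. The matrix $M:z\mapsto(az_1,z_{-1}+bz_1)$ sends $(\lambda,\beta,K_{-1})$ to $(a^2\lambda,a\beta-b,K_{-1})$. It multiplies $f_{s_0}$ by $a^{-(n-p-1)}$. Thus it multiplies the $\nu$-measure of a set by $a^{n-p-1}$.

Let $U_\epsilon$ be the set where $\lambda\leq\epsilon$, $\beta\in[0,1)^{p-1}$, and $K_{-1}$ lies in a fixed bounded set. For $a=2$ and $b=0$, the image of $U_\epsilon$ is a disjoint union of $2^{p-1}$ translates of $U_{4\epsilon}$ in $\beta$. Hence
\[
\nu(U_{4\epsilon})=2^{n-2p}\nu(U_\epsilon)\leq\nu(U_\epsilon).
\]
But $\nu(U_\epsilon)\to0$ as $\epsilon\to0$. All these sets and their translates are therefore null, so $\nu=0$. This is a contradiction.

\emph{Step 3: a boundary expansion in the remaining case.} Suppose that no vertex is adjacent to all the others. By Lemma \ref{le1}(ii), $\bigcap_jB_j=\emptyset$. Let $K_0$ be the Laplacian matrix of $G$. It is positive semidefinite, and its kernel is spanned by $(1,\ldots,1)^\top$.

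Near $K_0$, write $K\in Z_G$ as $K^\circ+\lambda I$, where $\lambda$ is the smallest eigenvalue and $K^\circ\in\partial P_G$. Then $dK=d\lambda\,\omega(dK^\circ)$ for a smooth positive measure $\omega$. For $\lambda>0$ we have $\Sigma=\lambda^{-1}vv^\top+S$. Here $v$ is a unit vector with positive entries, $Sv=0$, and $S$ is positive definite on $v^\perp$. Both $v$ and $S$ are smooth up to $\lambda=0$.

Choose an orthonormal basis of each $\R^{B_j}$ whose first vector is proportional to $v_{B_j}$. The other basis vectors are orthogonal to $v$. In these bases, the term $t\,vv^\top$ affects only one block of order $2m$ in the matrix defining $D$. Therefore
\[
D(T,t\,vv^\top+S)=t^m\,|T|^{1/2}\tilde D(T)\prod_j\|v_{B_j}\|^2+O(t^{m-1}),
\]
where $\tilde D(T)^2$ is the determinant of the compression of $S\otimes T$ to $\bigoplus_j(\R^{B_j}\cap v^\perp)\otimes\mathbb C^2$. The function $\tilde D$ is a polynomial in $T$. This follows from Proposition \ref{pr1}, applied to the Gram matrix of the remaining basis vectors under $S$.

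Weighting by $|T|^{1/2}$ changes $E_s$ into $E_{s+1/2}$. By \eqref{qW},
\begin{align}
F_s(K)=\lambda^{s-m}\left\{s(s-1)\cdots(s-m+1)\,a_s(K^\circ)+O(\lambda)\right\}. \label{bdry}
\end{align}
Here $a_s$ is a positive smooth factor times the polynomial in $s$ that continues $E_{s+1/2}\{\tilde D(T)\}$. Since $\gamma_s$ is a polynomial in $s$, Equation \eqref{bdry} holds locally uniformly for all real $s$.

We claim that $a_{s_0}>0$. This is clear for $s_0=m-1$. For $s_0=m-3/2$, the polynomial is evaluated at the Wishart parameter $m-1$. Its value is the expectation of $\tilde D(T)$ when $T$ is a sum of $m-1$ independent quaternion Gaussian matrices of rank one. Indeed, with a suitable scale, this law has Laplace transform $|I+Z|^{-(m-1)}$.

The kernel of such a $T$ is a uniformly distributed quaternion line. It is the column space of a complex $2m\times2$ matrix whose $2\times2$ blocks $\tau_j$ are almost surely invertible. A null vector of the compression, written as a $p\times2m$ matrix, has all its rows in this kernel. Its $j$th block is thus $\Psi\tau_j^\top$ for a single $p\times2$ matrix $\Psi$. This block is supported on the rows in $B_j$, so $\Psi$ is supported on $\bigcap_jB_j=\emptyset$. Hence $\tilde D(T)>0$ almost surely, and the claim follows.

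\emph{Step 4: continuation in $s$.} We argue in the manner of \cite{So11}. For $\varphi\in C_c^\infty(Z_G)$, write $\varphi(K)=\int_{Z_G}e^{-\ip{K}{I+\ii V}}\check\varphi(V)\,dV$, with $\check\varphi$ rapidly decreasing. Put
\[
\nu_s(\varphi)=\int_{Z_G}f_s(I+\ii V)\check\varphi(V)\,dV.
\]
The function $f_s(I+\ii V)$ is a product of powers of determinants $|I+\ii V_A|$. It grows at most polynomially, locally uniformly in $s$. Thus $\nu_s(\varphi)$ is entire in $s$. We have $\nu_{s_0}(\varphi)=\int\varphi\,d\nu$, and Lemma \ref{le2} gives
\begin{align}
c(s)\,\nu_s(\varphi)=\int_{P_G}\varphi F_s\,dK\qquad(s>m-1). \label{cont}
\end{align}
For $\varphi\in C_c^\infty(P_G)$, the right side is also entire. Choose such a $\varphi$ with $\int\varphi\,d\nu\neq0$. It shows that $c(s)$ has a meromorphic continuation that is finite at $s_0$.

If $s_0=m-3/2$, continuation of \eqref{cont} gives $F_{s_0}\,dK=c(s_0)\nu$ on $P_G$. The right side has finite variation on bounded sets. By \eqref{bdry}, however, $|F_{s_0}|$ is of exact order $\lambda^{-3/2}$ near $K_0$, and so is not integrable. This is a contradiction.

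If $s_0=m-1$, take $\varphi$ supported near $K_0$ and let $s\downarrow s_0$ in \eqref{cont}. On bounded intervals of $[0,\infty)$, the measures $(s-s_0)\lambda^{s-s_0-1}d\lambda$ converge weakly to the unit mass at zero. The remainder in \eqref{bdry} contributes a uniformly bounded function. Hence
\[
c(s_0)\int\varphi\,d\nu=(m-1)!\int_{\partial P_G}\varphi\,a_{s_0}\,d\omega+\int_{P_G}\varphi F_{s_0}\,dK,
\]
with $F_{s_0}$ bounded near $K_0$. The right side charges $\partial P_G$, whereas $\nu$ does not. This is again a contradiction. \hfill$\square$

\medskip
{\sc Proof of Theorem \ref{th1}.}
The model is the product of the models of the connected components. If $G$ is decomposable and $n>2p_*$, the product of the priors in Theorem \ref{th2} is exactly unbiased.

Conversely, suppose that an exactly unbiased prior exists. By Lemma \ref{le3}, (L) holds, and the Laplace transform $L$ is determined by $H$. This proves uniqueness. The measure $H$ is a product over the components. Fixing the arguments of $L$ in all components but one, we obtain (L) for each component. Lemma \ref{le4} shows that each component is decomposable and that \eqref{Hf} applies to it. Lemma \ref{le5} then gives $n>2p_*$. \hfill$\square$

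\section{Proofs for the remaining statements}\label{apE}
{\sc Proof of Theorem \ref{th3}.}
The prior $\pi_{BR}$ factorizes over the components. By Theorem \ref{th1}, we may assume that $G$ is connected and decomposable and that $n>2p$. Put $s=n/2-2$.

Suppose that $G$ is homogeneous. The closed neighbourhoods of adjacent vertices are then nested \citep[Theorem 2.2]{LM07}. Number the vertices in order of nonincreasing degree. For $l\in A_i$, the closed neighbourhood of $l$ contains that of $i$. It follows that the numbering is perfect and that $A_l=\{j\in A_i:j<l\}$. Hence $|X_{A_i}|=\prod_{l\in A_i}X_{l\cdot}$.

Put $d_i=\deg(i)-k_i$. Then $\prod_i|X_{A_i}|=\prod_iX_{i\cdot}^{d_i}$, and Lemma \ref{le1} gives $\pi_{BR}=\prod_i\lambda_i^{-\deg(i)-2}$. By \eqref{jac} and \eqref{gg},
\[
\int_{P_G}e^{-\ip{K}{x}}|K|^{n/2}\pi_{BR}(K)\,dK=c\prod_i|x_{A_i}|^{-1/2}x_{i\cdot}^{d_i-\alpha_i}=c\,f_s(x).
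\]
The integrals converge because $s+1>p-1\geq d_i+k_i$. The posterior mean is therefore \eqref{mvue}, which is unbiased.

Suppose now that $a<b$ are the two middle vertices of an induced path on four vertices. By uniqueness, it suffices to show that $\gamma_s/g$ is not constant for $K\in P_G$. Let $\Sigma(\rho)=I+\rho(e_ae_b^\top+e_be_a^\top)$ with $0<\rho<1$. Its inverse lies in $P_G$. Put $J_l=\{j:l\in B_j\}$. By definition,
\[
g(\Sigma(\rho))=(1-\rho^2)^{\#(J_a\cap J_b)}.
\]
Comparison with Lemma \ref{le1}(iii) gives $\#(J_a\cap J_b)=k_b+\#\{i:a,b\in A_i\}$. This is one more than the number of common neighbours of $a$ and $b$. The end vertices of the path show that it is smaller than both $\deg(a)=\#J_a$ and $\deg(b)=\#J_b$. Thus $J_a\setminus J_b$ and $J_b\setminus J_a$ are nonempty.

Group the rows and columns in the definition of $D$ by vertex. This gives
\[
D(T,\Sigma(\rho))^2=D(T,I)^2\prod_k(1-\rho^2\kappa_k^2),
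\]
where the $\kappa_k$ are the canonical correlations, under $T$, between the blocks indexed by $J_a$ and by $J_b$. Exactly $2\#(J_a\cap J_b)$ of them equal one. The others are the partial canonical correlations between $J_a\setminus J_b$ and $J_b\setminus J_a$ given $J_a\cap J_b$. Since $T$ has a density, these are almost surely not all zero. Hence $D(T,\Sigma(\rho))/g(\Sigma(\rho))<D(T,I)$ almost surely. Taking expectations, we find that $\gamma_s/g$ is smaller at $\Sigma(\rho)$ than at $I$. \hfill$\square$

\medskip
{\sc Proof of Corollary \ref{co1}.}
For homogeneous $G$, Theorem \ref{th3} provides the prior. Conversely, a prior that is exactly unbiased for infinitely many $n$ is proportional to the product of the priors $\pi_n$ for each of those $n$. Letting $n\to\infty$ in Theorem \ref{th2}, we see that it is proportional to $\pi_{BR}$. Theorem \ref{th3} then shows that $G$ is homogeneous. \hfill$\square$

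\medskip
{\sc Proof of Equation \eqref{tree}.}
Put $t=s-1=(n-6)/2$. For a tree, \eqref{jac} and \eqref{gg} give
\[
f_s(x)=c\prod_ix_{ii}^{\deg(i)-1}\int_{P_G}e^{-\ip{K}{x}}|K|^t\,dK.
\]
For large $s$, integration by parts and Lemma \ref{le2} show that $F_s$ is proportional on $P_G$ to
\[
\prod_{k=1}^{p-2}\partial_{i_ki_k}|K|^t=|K|^t\sum_\sigma\operatorname{sgn}(\sigma)\,t^{\operatorname{cyc}(\sigma)}\prod_k\Sigma_{i_ki_{\sigma(k)}}.
\]
After division by $|K|^t$, both functions are polynomials in $s$, so they are linearly dependent for every $s$. At $K=I$ the last display equals $\prod_i\prod_{l=0}^{\deg(i)-2}(t-l)$, which is positive when $n>2p$. Finally, Lemma \ref{le1}(iii) gives $\pi_{BR}=|\Sigma|^3\prod_i\Sigma_{ii}^{\deg(i)-1}$. Dividing the display by $t^{p-2}|K|^{n/2}\pi_{BR}$ yields \eqref{tree}. \hfill$\square$

\end{document}
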